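# Limits of Tree Thresholding in Distribution-Free Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far one can improve the universal estimator of Binev, Cohen, Dahmen, DeVore and Temlyakov, which thresholds empirical coefficients, completes the surviving cells to a tree, and fits piecewise constants by least squares. We work with dyadic partitions of an interval, bounded responses and an arbitrary marginal measure. When trees with $n$ cells approximate the regression function to accuracy $n^{-s}$, CART pruning attains the minimax risk $m^{-2s/(2s+1)}$ from $m$ samples. We prove that thresholding loses a power of $m$ on this class. Its best exponent is $2s/(2s+1+\frac1{2s+1})$, and one fixed distribution forces this loss even if an oracle chooses the threshold at every level.

We then keep the completion and the fit, but allow any test that reads $L$ cumulative sums of the sample, run at each cell whose two halves contain data. For $L\ge\log^4m$ we determine the best risk up to logarithms. The minimax exponent requires $L\ge m^{2s/(2s+1)-o(1)}$. On the narrower classes of the original paper, with auxiliary smoothness $\gamma<s$ and $3\le L\le m$, the best risk has exact order $(\log m/(m\log L))^{2s/(2s+1)}$.

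**Keywords:** distribution-free regression, tree approximation, thresholding, CART, lower bounds

## 1. Introduction

Let $z=\{(x_i,y_i)\}_{i=1}^m$ be independent observations from an unknown probability measure $\rho$ on $X\times[-1,1]$, where $X=[0,1)$. We wish to estimate the regression function $f(x)=E(y\mid x)$ in the norm $\|\cdot\|$ of $L_2(X,\rho_X)$. No condition is placed on the marginal $\rho_X$.

Binev et al. (2005) proposed an estimator built in three steps. A cell is *marked* if splitting it lowers the empirical risk by more than a threshold. The marked cells are *completed* to a tree by adding their ancestors. Constants are then *fitted* by least squares on the resulting partition. They proved that

$$E\|f-f_z\|^2\le C\Big(\frac{\log m}{m}\Big)^{\frac{2s}{2s+1}} \tag{1}$$

under two priors. The first, $\mathcal B^s$, bounds the size of the trees obtained by thresholding the exact coefficients of $f$. The second, $\mathcal A^\gamma$, makes cells of more than logarithmic depth unnecessary. The scheme was later extended to piecewise polynomials (Binev et al., 2007) and to unknown manifolds (Liao et al., 2022).

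Its attraction is that every mark is decided from a few cell statistics, whereas CART pruning (Breiman et al., 1984) optimizes over the whole tree. Binev et al. (2005) note that the relation between the two methods is unclear for general marginals. The estimate (1) does not settle the comparison, because $\mathcal B^s$ is itself defined through thresholding. The natural prior for a comparison is the class $\mathcal C^s$ of distributions for which *some* tree with $n$ cells gives error $n^{-s}$. Pruning is minimax on $\mathcal C^s$, by oracle inequalities of the type proved by Donoho (1997) and Gey and Nédélec (2005).

Three lines of earlier work bear on this question. In the white noise model with logarithmic depth, Autin (2008) showed that thresholding followed by completion attains the rate (1) whenever ordinary hard thresholding does. Cai (1999, 2008) showed that coordinatewise rules lose a logarithm when adapting over Besov balls, and that pooling about $\log m$ coefficients removes it. These results suggest that local decisions cost at most a logarithm, which a little pooling repairs. In deterministic approximation, on the other hand, simple greedy refinement is known not to give near-best trees, and Binev and DeVore (2004) and Binev (2018) designed indicators that do. Their algorithms take exact local errors as input, and such errors are not directly observable under noise.

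We show that local decisions cost much more in the distribution-free setting, as long as the completion and the least-squares fit are retained.

(i) On $\mathcal C^s$, thresholding has a strictly worse exponent than pruning, however its level-dependent thresholds are chosen. For $s=1$ its best rate is $m^{-3/5}$, against $m^{-2/3}$.

(ii) A polynomial loss persists for arbitrary marking tests, in the sense of §2.2, that make $L$ adaptive queries to the data. For $s=1$ the best exponent stays at $3/5$ until $L=m^{1/2}$ and reaches $2/3$ only at $L=m^{2/3}$.

(iii) Under the priors of (1) with $\gamma<s$, removing the logarithm requires $L\ge m^c$ for some $c>0$, even when $s$ is known.

We know of no earlier lower bounds for general marking tests. Our query model resembles the local computation algorithms of Rubinfeld et al. (2011).

Section 2 states the results, and Section 3 collects estimates for data-dependent partitions. Sections 4, 5 and 6 prove the three theorems.

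## 2. Marking Rules and the Main Results

We write $\log$ for $\log_2$ and fix $s>0$. Set

$$q:=2s+1,\qquad \nu:=\frac{2s}{q},\qquad r:=\frac{2s}{q+1/q}<\nu .$$

Positive constants $c,C$ depend at most on $s$ and $\gamma$, and $\asymp$ denotes equivalence up to such constants. We always assume $m\ge m_0(s,\gamma)$.

### 2.1 Partitions and Approximation Classes

A *cell* is a dyadic interval $I\subset X$. Its level is $|I|$ and its children are $I^-$ and $I^+$. A *cluster* $S$ is a nonempty finite set of cells that is connected under the parent–child relation. Its largest cell is its *top*. There are at most $4^u$ clusters with $u$ cells and a given top.

The children of members of $S$ that are not in $S$ form a partition $\Lambda(S)$ of the top into $\#S+1$ cells. A *tree* is either a cluster with top $X$ or the empty set, for which $\Lambda(\emptyset)=\{X\}$.

Let $\rho_I:=\rho_X(I)$, let $c_I$ be the mean of $f$ on $I$, and put

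$$\epsilon_I^2:=\frac{\rho_{I^-}\rho_{I^+}}{\rho_I}(c_{I^+}-c_{I^-})^2,\qquad \epsilon(S)^2:=\sum_{I\in S}\epsilon_I^2 ,$$

with $0/0=0$. Hats denote the same quantities for the empirical measure. For a tree $T$, the projection $P_Tf$ and the least-squares fit $f_{z,T}$ equal $c_K$ and $\hat c_K$, respectively, on each $K\in\Lambda(T)$. Orthogonality and martingale convergence give, for trees $T$ and clusters $S$,

$$\|f-P_Tf\|^2=\sum_{I\notin T}\epsilon_I^2,\qquad \epsilon(S)^2=\min_{|t|\le1}\sum_{K\in\Lambda(S)}\rho_K(c_K-t)^2. \tag{2}$$

Let $T(\eta)$ be the smallest tree containing all $I$ with $\epsilon_I\ge\eta$. We consider three sets of distributions $\rho$:

- $\mathcal A^\gamma$: $\ \sum_{|I|\ge j}\epsilon_I^2\le2^{-2\gamma j}$ for all $j\ge0$.
- $\mathcal B^s$: $\ \#T(\eta)\le\eta^{-2/q}$ for all $\eta>0$.
- $\mathcal C^s$: $\ \min_{\#T\le n}\|f-P_Tf\|\le n^{-s}$ for all $n\ge1$.

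The first two are the unit balls of the classes in (1). Grouping the $\epsilon_I<\eta$ by dyadic size gives the standard estimate (Cohen et al., 2001)

$$\|f-P_{T(\eta)}f\|^2\le C\eta^{2\nu},\qquad \rho\in\mathcal B^s. \tag{3}$$

Thus $\mathcal B^s$ lies in $\mathcal C^s$ up to a constant factor in the error.

Our benchmark is the following result, which is of a known type. A short proof is included in §3.

**Proposition 1** *Let $\hat T$ maximize $\hat\epsilon(T)^2-\kappa\#T/m$ over all trees, where $\kappa$ is a large absolute constant. Then $E\|f-f_{z,\hat T}\|^2\le Cm^{-\nu}$ on $\mathcal C^s$. Every estimator has maximal risk at least $cm^{-\nu}$ on $\mathcal A^s\cap\mathcal B^s\cap\mathcal C^s$.*

### 2.2 Marking Rules

Sort the sample as $x_{(1)}\le\dots\le x_{(m)}$, breaking ties by index, and let $Y_i:=y_{(1)}+\dots+y_{(i)}$. A *probe* is one of two queries:

- Given $t\in[0,1]$, return $i=\#\{l:x_l<t\}$ and $Y_i$.
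- Given a rank $i$, return $x_{(i)}$ and $Y_i$.

Two probes give the count and the mean response of any interval, and three give any $\hat\epsilon_I$.

Call a cell *eligible* if both of its children contain sample points. At most $m-1$ cells are eligible, and $\hat\epsilon_I=0$ for all others.

A *marking rule of width $L$* runs a test at each eligible cell. The test makes at most $L$ probes and then decides whether to mark the cell. It may depend arbitrarily on the cell, on $m$, on the prior class, and on random numbers independent of the data. Its probes may be adaptive and may go anywhere in $X$. The estimator is $f_z:=f_{z,\hat T}$, where $\hat T$ is the smallest tree containing the marked cells.

Thresholding has width $3$, while a test of width $m$ can read the entire sample. For a set $\Theta$ of distributions, define

$$R_L(\Theta):=\inf_{\text{rules of width }L}\ \sup_{\rho\in\Theta}E\|f-f_z\|^2 .$$

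### 2.3 The Main Results

For a sequence $\tau=(\tau_j)_{j\ge0}$ in $(0,\infty]$, let $\hat T_\tau$ be the smallest tree containing all $I$ with $\hat\epsilon_I\ge\tau_{|I|}$. This includes every choice of a single threshold and a maximal depth.

**Theorem 1** *(a) There is one distribution $\rho\in\mathcal C^s$ such that*

$$\operatorname{Prob}\Big\{\inf_\tau\|f-f_{z,\hat T_\tau}\|^2\ge cm^{-r}\Big\}\to1\qquad(m\to\infty).$$

*(b) Let $n=\lceil m^{r/(2s)}\rceil$. Take $\tau_j^2=n^{-q}$ for $j<n$ and $\tau_j=\infty$ otherwise. Then $E\|f-f_{z,\hat T_\tau}\|^2\le Cm^{-r}$ for all $\rho\in\mathcal C^s$.*

**Theorem 2** *Let*

$$\Phi(m,L):=m^{-\nu}+\min\big\{m^{-r},\,(mL)^{-\frac{2s}{4s+1}}\big\}.$$

*Then $R_L(\mathcal C^s)\ge c\,\Phi(m,L)/\log m$ for all $L\ge1$, and $R_L(\mathcal C^s)\le C\,\Phi(m,L)\log^2m$ for all $L\ge\log^4m$.*

In particular, the exponent $\nu$ is attainable on $\mathcal C^s$ exactly when $L\ge m^{\nu-o(1)}$.

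**Theorem 3** *Let $0<\gamma<s$ and $3\le L\le m$. If $\Theta$ is any of $\mathcal B^s\cap\mathcal A^\gamma$, $\mathcal B^s$ and $\mathcal C^s\cap\mathcal A^\gamma$, then*

$$R_L(\Theta)\asymp\Big(\frac{\log m}{m\log L}\Big)^{\nu}.$$

*The upper bound is attained by a rule that does not use $s$. For the first two classes it does not use $\gamma$ either.*

### 2.4 Remarks on the Scope of the Results

For $L=3$ the rule in Theorem 3 is ordinary thresholding. The rate (1) is therefore sharp for that method. It survives if we drop $\mathcal A^\gamma$. It also survives if we relax $\mathcal B^s$ to $\mathcal C^s$, in agreement with the white noise result of Autin (2008). By Theorem 1, doing both costs a power of $m$.

The squared error never exceeds $4$. Hence the lower bounds also apply to error estimates that hold with probability $1-C/m$.

Thresholds tuned on the whole sample, for instance by cross-validation, need not give a rule of small width. They are covered by Theorem 1(a), where the infimum is taken after seeing the data.

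The main examples have atomic marginals. The lower bounds concern the least-squares fit on the completed tree, and they do not cover procedures that prune or merge cells afterwards.

## 3. Estimates for Data-Dependent Partitions

For a finite family $\Pi$ of disjoint cells, let

$$\Delta(\Pi)^2:=\sum_{K\in\Pi}\Big[\hat\rho_K(\hat c_K-c_K)^2+\big(\sqrt{\hat\rho_K}-\sqrt{\rho_K}\big)^2\Big].$$

For any numbers $g_K\in[-1,1]$, the triangle inequality gives

$$\Big|\Big(\sum_{K\in\Pi}\rho_K(c_K-g_K)^2\Big)^{1/2}-\Big(\sum_{K\in\Pi}\hat\rho_K(\hat c_K-g_K)^2\Big)^{1/2}\Big|\le3\Delta(\Pi). \tag{4}$$

By (2), every cluster therefore satisfies

$$|\epsilon(S)-\hat\epsilon(S)|\le3\Delta(\Lambda(S)). \tag{5}$$

**Lemma 1** *(a) For fixed $\Pi$, $E\exp(m\Delta(\Pi)^2/12)\le3^{\#\Pi}$.*

*(b) Every random tree $U$ satisfies $E\Delta(\Lambda(U))^2\le C(1+E\#U)/m$, with $C$ absolute.*

*(c) There are an absolute constant $C_1$ and an event $\Omega$ of probability at least $1-m^{-3}$ on which*
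$$|\epsilon(S)-\hat\epsilon(S)|^2\le C_1\frac{\log m}{m}$$
*for all clusters with at most $\log m$ cells and top of level at most $m$.*

**Proof** (a) Let $N_K=m\hat\rho_K$. Write $m\Delta^2=Z_0+Z_++Z_-$, where

$$Z_0=\sum_K N_K(\hat c_K-c_K)^2,\qquad Z_\pm=\sum_K\big(\sqrt{N_K}-\sqrt{m\rho_K}\big)_\pm^2 .$$

A variable $\xi\ge0$ with $\operatorname{Prob}\{\xi>t\}\le2e^{-t/2}$ satisfies $Ee^{\xi/4}\le3$. Given the cell memberships of the sample points, the terms of $Z_0$ are independent and obey this tail bound by Hoeffding's inequality. The terms of $Z_\pm$ obey it by Chernoff's bound, since $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So for nonnegative functions of distinct counts, all monotone in the same direction, the mean of the product is at most the product of the means. It follows that $Ee^{Z/4}\le3^{\#\Pi}$ for each $Z\in\{Z_0,Z_+,Z_-\}$. Hölder's inequality gives (a).

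(b) By (a), the sum over all trees $Z:=\sum_T24^{-\#T}\exp(m\Delta(\Lambda(T))^2/12)$ has mean at most $6$. Now use $m\Delta(\Lambda(U))^2/12\le\#U\ln24+\ln Z$ and Jensen's inequality.

(c) Call $J$ heavy if $|J|\le m$ and $\rho_J\ge1/m$. There are at most $m(m+1)$ heavy cells, and each is the top of at most $2m^2$ of the clusters in question. By (a) and a union bound, with probability at least $1-m^{-3}$ we have $m\Delta(\Pi)^2\le C\log m$ for all their partitions $\Pi=\Lambda(S)$, and also for all $\Pi=\{J'\}$ with $J'$ a child of a heavy cell.

For clusters with a heavy top, apply (5). Any other cluster in question lies inside such a child $J'$ with $\rho_{J'}<1/m$. Then $\epsilon(S)\le m^{-1/2}$ and $\hat\epsilon(S)\le\hat\rho_{J'}^{1/2}\le m^{-1/2}+\Delta(\{J'\})$. ∎

**Lemma 2** *For a fixed tree $T$ and any random tree $\hat T$,*

$$E\|f-f_{z,\hat T}\|^2\le\|f-P_Tf\|^2+2E\hat\epsilon(T\setminus\hat T)^2+\frac Cm\big(1+\#T+E\#\hat T\big). \tag{6}$$

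**Proof** With $U=T\cup\hat T$, the squared error equals $\|f-P_Uf\|^2+\|P_Uf-f_{z,\hat T}\|^2$. The first term is at most $\|f-P_Tf\|^2$. Applying (4) on $\Lambda(U)$ with $g=f_{z,\hat T}$ gives

$$\|P_Uf-f_{z,\hat T}\|\le\hat\epsilon(T\setminus\hat T)+3\Delta(\Lambda(U)).$$

Conclude by Lemma 1(b). ∎

The rules constructed in §4–§6 mark only cells of level at most $m$, so $\#\hat T\le m^2$. Also $\hat\epsilon(\cdot)\le1$. Events of probability $m^{-3}$ can therefore be ignored when we bound the right side of (6).

**Proof of Proposition 1** Fix a tree $T$. Comparing $\hat T$ with $T\cup\hat T$ gives $\hat\epsilon(T\setminus\hat T)^2\le\kappa\#T/m$. Comparing it with $T\cap\hat T$, and using (4) with $g=P_Tf$, gives

$$\frac\kappa m\#(\hat T\setminus T)\le\hat\epsilon(\hat T\setminus T)^2\le2\|f-P_Tf\|^2+18\Delta(\Lambda(T\cup\hat T))^2 .$$

Since $\#\hat T\le m/\kappa$, we may take expectations and absorb the last term by Lemma 1(b) when $\kappa$ is large. This yields $E\#\hat T\le C(1+\#T+m\|f-P_Tf\|^2)$. Now apply (6) to a best tree with at most $\lceil m^{1/q}\rceil$ cells.

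For the lower bound, take $\rho_X$ uniform, $y=\pm1$, and $f=m^{-1/2}\sum_{|I|=j}\pm\psi_I$. Here the $\psi_I$ are normalized Haar functions and $2^{j+1}\le m^{1/q}<2^{j+2}$. These distributions lie in all three classes, and $|f|\le1/2$. Changing one sign changes the law of the sample by a bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then forces a fixed expected fraction of wrong signs, so the risk is at least $c2^j/m$. ∎

## 4. Proof of Theorem 1

A *comb* of length $n$ in a cell $J$ is the chain $J_0=J$, $J_l=J_{l-1}^-$ for $1\le l\le n$. Its *teeth* are the cells $J_0^+,\dots,J_{n-1}^+$, and its *tip* is $J_n$. In our examples each tooth carries a single atom, at which $y$ is a fair random sign.

A tree that contains any cell of the tip isolates all the teeth. An isolated tooth of mass $t$ with exactly one sample point then contributes $t$ to the squared error. The next lemma counts such teeth.

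**Lemma 3** *Among $\ell$ atoms, each of mass $t\le1/m$, let $V$ be the number sampled exactly once. Then*

$$\operatorname{Prob}\{V<\ell mt/6\}\le\frac{12}{\ell mt}+\frac4{m-1}.$$

**Proof** A given atom is sampled exactly once with probability $p=mt(1-t)^{m-1}\ge mt/3$. For two given atoms the joint probability is $m(m-1)t^2(1-2t)^{m-2}\le p^2m/(m-1)$. Hence $\operatorname{Var}V\le EV+(EV)^2/(m-1)$, and Chebyshev's inequality applies. ∎

The example for (a) uses two kinds of combs. A *rich* comb leads to many coefficients and is worth its teeth. A *poor* comb leads to a single, slightly larger coefficient and is not.

**Construction.** Let $a>0$ be a small constant. For $i\ge1$ put

$$n_i=2^i,\qquad k_i=2^{\lfloor i/q\rfloor},\qquad m_i=k_in_i^q,\qquad w_i=an_i^{-q}.$$

Divide $X_i=[2^{-i-1},2^{-i})$ into $2k_i$ equal cells. Place combs of length $n_i$ in $k_i+1$ of them, with teeth of mass $a/m_i$. Divide each tip into $n_i$ equal cells. In one comb, the rich one, all these cells are called *boxes*. In each of the other $k_i$ combs just one of them is a box. All boxes in $X_i$ have the same level.

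Each box carries one atom in each child, with $y=1$ at the first and $y=-1$ at the second. These atoms have mass $w_i$ in the rich comb and $4w_i$ in the poor combs. The mass of $X_i$ is at most $12an_i^{-2s}$, so the total is below one for small $a$. Put the remaining mass at $3/4$, with $y$ a fair sign.

**Membership in $\mathcal C^s$.** Only boxes have $\epsilon_I\ne0$. The rich boxes of $X_i$ lie in a tree with at most $Cn_i$ cells, and their $\epsilon_I^2$ sum to $2an_i^{-2s}$. The poor boxes lie in a tree with at most $Ck_in_i$ cells. Since $k_i^q\le n_i$, their $\epsilon_I^2$ sum to

$$8ak_in_i^{-q}\le8a(k_in_i)^{-2s}.$$

Given $N$, take the union of the rich trees with $n_i\le cN$ and the poor trees with $k_in_i\le cN$. Both sequences at least double at each step. For small $c$ the union has at most $N$ cells and squared error at most $CaN^{-2s}$, with $C$ independent of $a$. So $\rho\in\mathcal C^s$ when $a$ is small.

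**Proof of (a).** Let $i$ be the least index with $m_i\ge m$. Then $m\asymp m_i\asymp n_i^{q+1/q}$ and $mw_i\asymp n_i^{1/q}$. By Chernoff's bound, outside an event of probability $4n_ie^{-mw_i/3}\to0$, all rich box atoms in $X_i$ have empirical mass at most $2w_i$ and all poor ones at least $2w_i$. For a box $Q$ we have $\hat\epsilon_Q^2=4\hat\rho_{Q^-}\hat\rho_{Q^+}/\hat\rho_Q$. This is then at most $4w_i$ for rich boxes and at least $4w_i$ for poor ones.

By Lemma 3, with probability tending to one, at least $ck_in_i$ teeth of the poor combs are sampled exactly once. Assume both events and take any $\tau$. No cell strictly inside a box is eligible, so there are two cases.

- If no rich box of $X_i$ is marked, the estimator is constant on each of them. The squared error is at least $2an_i^{-2s}$.
- If some rich box of $X_i$ is marked, so are all the poor ones. The squared error is at least $ck_in_i/m_i=cn_i^{-2s}$.

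Since $n_i^{-2s}\asymp m^{-r}$, this proves (a).

**Proof of (b).** Let $T$ be a best tree with at most $n$ cells. Its cells have level below $n$, so $\hat\epsilon(T\setminus\hat T_\tau)^2\le n\cdot n^{-q}=n^{-2s}$.

Since $mn^{-q}$ grows like a power of $m$, on $\Omega$ every marked cell has $\epsilon_I^2\ge n^{-q}/4$. Let $N=\lceil n^{1+1/q}\rceil$. At most $4n^qN^{-2s}$ such cells lie outside a best tree with at most $N$ cells. Each adds at most $n$ cells in the completion. Thus, on $\Omega$,

$$\#\hat T_\tau\le N+4n^{q+1}N^{-2s}\le5N .$$

As $N/m\le Cn^{-2s}$, the claim follows from (6). ∎

## 5. Proof of Theorem 2

### 5.1 A Coupling Lemma

A general test could try to recognize a rich comb by looking for other large coefficients. We prevent this by hiding them among many boxes on which $f=0$.

Fix a marginal and finitely many disjoint cells, again called boxes. Suppose that the mass of each box sits on at most $b+1$ atoms, so that it contains at most $b$ eligible cells. For each box $Q$, fix a function $\phi_Q$ supported on $Q$ with $|\phi_Q|\le1$ and $\int\phi_Q\,d\rho_X=0$. For a set $A$ of boxes, let $\operatorname{Prob}_A$ refer to the distribution with $y=\pm1$ and $f=\sum_{Q\in A}\phi_Q$.

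**Lemma 4** *Fix a rule of width $L$. Let $F_Q$ be an event determined by the observations in a box $Q$ and the marks of the cells contained in $Q$. Let $A$ be a random set that always contains $Q$ and contains each other box with probability at most $\delta$. Then*

$$\big|E\operatorname{Prob}_A(F_Q)-\operatorname{Prob}_{\{Q\}}(F_Q)\big|\le bL\delta .$$

**Proof** Form the *coarse sample* by replacing each $x_i$ that lies in a box by the name of that box, and keeping all $y_i$. Its law does not depend on $A$, because each $\phi_Q$ has mean zero. Given the coarse sample, the hidden positions are independent, with laws proportional to $(1+y_if)\,d\rho_X$ on their boxes.

For each box, draw two versions of its positions, one for membership in $A$ and one for non-membership. Draw these, the coarse sample and the random numbers of the tests independently of $A$. This realizes the samples $z^A$ for all sets $A$ on one probability space.

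The answer to a probe is determined by the coarse sample and the positions in at most one box, namely the box containing $t$ or $x_{(i)}$. The probe and the coarse sample determine which box this is. We say that the probe *opens* it.

On $z^{\{Q\}}$, the tests inside $Q$ open at most $bL$ boxes, and this set of boxes is independent of $A$. With probability at least $1-bL\delta$ it misses $A\setminus\{Q\}$. In that case induction over the probes shows that these tests run identically on $z^A$. The observations in $Q$ also agree. ∎

We shall also use the following criterion, which follows by choosing either the full tree or the empty one:

$$\text{if }f=P_Tf,\quad \#T\le N\quad\text{and}\quad\|f\|^2\le N^{-2s},\quad\text{then }\rho\in\mathcal C^s. \tag{7}$$

### 5.2 The Lower Bound

Put

$$n:=\Big\lceil\max\big\{m^{r/(2s)},(mL)^{1/(4s+1)}\big\}\Big\rceil,\qquad\theta:=m/n^q .$$

Then $\Phi\le m^{-\nu}+Cn^{-2s}$, $\ \theta\le n^{1/q}$ and $\theta\le n^{2s}/L$. In view of Proposition 1, it suffices to prove the lower bound $cn^{-2s}/\log m$. If $\theta\le\log m$, this also follows from Proposition 1, because $n^{-2s}=(\theta/m)^\nu$.

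Assume $\theta>\log m$, and choose integers $k,u,G$ that are powers of two with

$$\frac{\theta}{2\log m}<k\le\frac\theta{\log m},\qquad\frac n{8\log m}<u\le\frac n{4\log m},\qquad(2n)^{2s}\le kG<2(2n)^{2s}.$$

For large $m$ these choices give

$$G\ge L\log m\ge4L,\qquad k^q\le\frac{n}{\log^qm}\le u,\qquad kuG\le m,\qquad kn\le m/2 .$$

Divide $[0,1/2)$ into $k$ equal cells, and place in each a comb of length $n$ with teeth of mass $1/m$. Divide each tip into $u$ equal cells, called *groups*, and each group into $G$ equal boxes. Give every box the mass $w=1/(2kuG)$, split equally between one atom in each child. Let $\phi_Q$ equal $1$ and $-1$ at these two atoms. Put the remaining mass at $3/4$.

Consider two kinds of random sets $A$, with all choices independent and uniform.

- A *rich* set contains one box from each group of one specified comb. It lies in a tree with at most $n+\log m+u(3+\log m)\le2n$ cells, and $\|f\|^2=uw\le(2n)^{-2s}$.
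- A *poor* set contains one box from each comb. It lies in a tree with at most $k(n+2+\log m)\le2kn$ cells, and $\|f\|^2=kw\le(k/u)(2n)^{-2s}\le(2kn)^{-2s}$.

By (7), all these distributions belong to $\mathcal C^s$.

Fix a rule and set $\pi_Q:=\operatorname{Prob}_{\{Q\}}\{Q\text{ is marked}\}$. For either kind of set, condition on $Q\in A$ and apply Lemma 4 with $b=1$ and $\delta=1/G$. The conditional probability of marking $Q$ is then within $1/4$ of $\pi_Q$.

Suppose first that the average of $\pi_Q$ over all boxes is at most $1/2$. Choose a comb on which the average is at most $1/2$, and draw a rich set there. The expected number of unmarked boxes in $A$ is at least $u/4$. Each of them lies outside $\hat T$ and contributes at least $w$ to the squared error. The average risk is at least $uw/4\ge(2n)^{-2s}/16$.

Otherwise draw a poor set. The expected number of combs containing a marked box is at least $k/4$. By Lemma 3, each comb has at least $n/6$ teeth sampled exactly once, with probability at least $7/8$. The expected number of combs with both properties is therefore at least $k/8$. The average risk is at least

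$$\frac{kn}{48m}\ge\frac{n^{-2s}}{96\log m}.$$

This proves the lower bound.

### 5.3 The Upper Bound

Theorem 1(b) already gives $R_L\le Cm^{-r}$. For the remaining term we use the indicator of Binev (2018), which simplifies that of Binev and DeVore (2004). We evaluate it approximately, by random sampling from a pilot estimate.

With an absolute constant $C_2$ specified below, set

$$\delta:=\frac{C_2\log^3m}{L}\le1,\qquad\lambda:=\max\Big\{\frac{\log^2m}m,\Big(\frac\delta m\Big)^{q/(4s+1)}\Big\},\qquad n:=\lceil\lambda^{-1/q}\rceil .$$

Let $T$ be a best tree with at most $n$ cells, so that $\|f-P_Tf\|^2\le\lambda^\nu$. Identify functions with their vectors of values at $x_{(1)},\dots,x_{(m)}$, and write $\|v\|_m^2=\frac1m\sum v_i^2$.

**The pilot.** Split the set of ranks recursively into nearly equal halves, and expand $y$ in the associated orthonormal Haar basis. With $t=3\sqrt{\log m/m}$, discard the coefficients of modulus at most $2t$. Clip the result to $[-1,1]$ and call it $g$. Each value $g_i$ can be computed with $O(\log m)$ probes.

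We bound its error as in Donoho and Johnstone (1994). Given the $x_i$, Hoeffding's inequality shows that, with probability at least $1-1/m$, all coefficients of $y-f$ have modulus at most $t$. A coefficient $\beta$ of $f$ is then estimated with error at most $3\min(|\beta|,t)$. The vector $P_Tf$ has at most $n$ jumps, and so at most $1+n\lceil\log m\rceil$ nonzero coefficients. Therefore

$$E\|g-f\|_m^2\le C\Big(\|f-P_Tf\|^2+\frac{n\log^2m}m\Big)\le C\lambda^\nu. \tag{8}$$

**The test.** Let $\operatorname{Var}_Jg$ be the variance of $g_i$ over the ranks with $x_{(i)}\in J$. Define

$$e(J):=\hat\rho_J(\delta+\operatorname{Var}_Jg),\qquad W(I):=\sum_{J\supseteq I}\frac1{e(J)},$$

with $e(J)=0$ if $J$ contains no sample point. Note that $e(J)\ge e(J^-)+e(J^+)$.

For independent uniform ranks $i,i'$ in $J$, the variable $\delta+(g_i-g_{i'})^2/2$ lies in $[0,3]$ and has mean $e(J)/\hat\rho_J\ge\delta$. By Chernoff's bound, $O(\delta^{-1}\log m)$ such pairs determine $e(J)$ within a factor $2$, with probability at least $1-m^{-6}$.

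Let $I$ be eligible with $|I|\le m$, and let $I_l$ be its ancestor at distance $l$, with $I_0=I$. The numbers $1/e(I_l)$ are nonincreasing, so

$$W(I)\le\sum_{l:\,2^l-1\le|I|}\frac{2^l}{e(I_{2^l-1})}\le2W(I).$$

Inserting the sampled estimates in the middle sum gives a number $\tilde W(I)$. Computing it takes at most $C_2\delta^{-1}\log^3m=L$ probes, which fixes $C_2$. We mark $I$ if $|I|\le m$ and $\tilde W(I)\le4/\lambda$.

With probability at least $1-m^{-3}$ we have $W/2\le\tilde W\le4W$ at all tested cells, and we assume this from now on. Every cell of $\hat T$ then has $W\le8/\lambda$, and every eligible cell of $T$ with $W\le1/\lambda$ is marked. The two counting arguments that follow are those of Binev (2018).

**The size of $\hat T$.** Suppose a cluster $S$ with top $K$ satisfies $\sum_{I\subseteq J\subseteq K}1/e(J)\le B$ for all $I\in S$. Then $\#S\le Be(K)$. Indeed, by induction applied to the two children of $K$,

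$$\#S\le1+\Big(B-\frac1{e(K)}\Big)\big(e(K^-)+e(K^+)\big)\le Be(K).$$

Applying this to the part of $\hat T$ inside each $K\in\Lambda(T)$ gives

$$\#(\hat T\setminus T)\le\frac8\lambda\sum_{K\in\Lambda(T)}e(K)\le\frac8\lambda\big(\delta+\|g-P_Tf\|_m^2\big). \tag{9}$$

**The missed cells.** Let $\mathcal K$ consist of the maximal cells among those of $T$ that contain sample points and have $W>1/\lambda$. They are disjoint, and every eligible cell of $T\setminus\hat T$ lies in one of them. Moreover

$$\sum_{K\in\mathcal K}e(K)\le\lambda\sum_{K\in\mathcal K}e(K)W(K)\le\lambda\sum_{J\in T}\ \sum_{K\in\mathcal K,\,K\subseteq J}\frac{e(K)}{e(J)}\le\lambda n .$$

Each eligible cell has an empirical Haar vector, which is supported on the cell, constant on its children and of mean zero. Let $H_S$ be the orthogonal projection onto the span of these vectors for the eligible cells of $S$. Then $\hat\epsilon(S)=\|H_Sy\|_m$, and the last display gives $\|H_{T\setminus\hat T}\,g\|_m^2\le\lambda n$. Hence

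$$\hat\epsilon(T\setminus\hat T)\le\sqrt{\lambda n}+\|f-g\|_m+\|H_T(y-f)\|_m. \tag{10}$$

The projection $H_T$ depends only on the $x_i$ and has rank at most $n$. So the last term has mean square at most $n/m$.

Inserting (8), (9) and (10) in (6) yields

$$E\|f-f_z\|^2\le C\Big(\lambda^\nu+\frac{\delta+\lambda^\nu}{m\lambda}\Big)\le C\lambda^\nu\le C\Big(m^{-\nu}+(mL)^{-\frac{2s}{4s+1}}\Big)\log^2m .$$

Taking the better of this rule and that of Theorem 1(b) completes the proof. ∎

## 6. Proof of Theorem 3

### 6.1 The Lower Bound

We combine Lemma 4 with the change of measure used for adaptation lower bounds by Brown and Low (1996) and Cai (2008). Each box now holds about $\log L$ coefficients. This is comparable to the number of tree cells spent on hiding the box from $L$ probes.

Since $\gamma<s$, we can fix $\alpha>0$ with $1/q+2\alpha<1$ and $2\gamma(1/q+2\alpha)<\nu$. For $L>m^\alpha$ the claim follows from Proposition 1. Otherwise choose powers of two with

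$$\log L\le h<2\log L,\qquad8hL\le G<16hL,\qquad m^{1/q+2\alpha}\le D<2m^{1/q+2\alpha}.$$

The boxes are the $D$ cells of level $\log D$. The marginal is uniform on the midpoints of the cells of level $\log(2hD)$, so each box has $2h$ atoms. Put

$$w:=\frac{\alpha\ln m}m,\qquad\eta^2:=\frac wh,\qquad N:=\eta^{-2/q}.$$

Let $\phi_Q$ alternate between the values $\pm\sqrt{Dw}$ on the atoms of $Q$. Then $|\phi_Q|\le1$ and $\|\phi_Q\|^2=w$. It has $h$ nonzero coefficients, all equal to $\eta$ and of level $\log(hD)$.

Choose a power of two $u\in(N/(16h),N/(8h)]$. Then $uG\le2NL\le D$. Call a cell made of $G$ boxes a *group*, and a cell made of $u$ groups a *region*.

Let $A$ contain one box from each group of one region. Since $h\ge2$ and $\log G\le4h$, the nonzero coefficients lie in a tree of size at most

$$\log D+2u+u\log G+2uh\le\log D+7uh\le N .$$

So the distribution belongs to $\mathcal B^s$. Also $\|f\|^2\le N\eta^2=N^{-2s}=\eta^{2\nu}$, so it belongs to $\mathcal C^s$ by (7). It belongs to $\mathcal A^\gamma$ because $\eta^{2\nu}\le(hD)^{-2\gamma}$ by the choice of $\alpha$. The distribution with $A=\emptyset$ also lies in all three classes.

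Let $F_Q$ be the event that $Q\in\hat T$ and $\int_Qf_z^2\,d\rho_X\ge w/4$. It is determined by the observations and marks in $Q$. If $Q\in A$ and $F_Q$ fails, the squared error on $Q$ is at least $w/4$, because $f_z$ is either constant on $Q$ or has norm below $\|\phi_Q\|/2$ there. Put $\pi_Q:=\operatorname{Prob}_{\{Q\}}(F_Q)$.

Suppose that the average of $\pi_Q$ is at most $1/2$. Choose a region with the same property, and draw one box independently and uniformly from each of its groups. Lemma 4 applies with $bL\delta\le2hL/G\le1/4$. So $F_Q$ fails for at least $u/4$ boxes of $A$ in expectation. The average risk is at least

$$\frac{uw}{16}\ge\frac{\eta^{2\nu}}{256}\ge c\Big(\frac{\log m}{m\log L}\Big)^\nu .$$

Otherwise take $A=\emptyset$. The likelihood ratio $\prod_i(1+y_i\phi_Q(x_i))$ has second moment $(1+w)^m\le m^\alpha$ under $\operatorname{Prob}_\emptyset$. By the Cauchy–Schwarz inequality, $\operatorname{Prob}_\emptyset(F_Q)\ge m^{-\alpha}\pi_Q^2$. Since $f=0$, the risk is at least

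$$\frac w4\,m^{-\alpha}\sum_Q\pi_Q^2\ge\frac{wDm^{-\alpha}}{16}\ge cm^{-\nu+\alpha},$$

which exceeds the required bound.

### 6.2 The Upper Bound

Let $h$ now be the largest integer with $3\cdot4^{h-1}\le L$. Then $h\asymp\log L$ and $h\le\log m$. For a large absolute constant $\kappa$, set

$$\tau^2:=\frac{\kappa\log m}m,\qquad\lambda:=\frac{\tau^2}h\ge\frac\kappa m .$$

Take $j_0=m$ for $\mathcal B^s$ and its subset $\mathcal B^s\cap\mathcal A^\gamma$. Take $j_0=\lceil\log m/(2\gamma)\rceil$ for $\mathcal C^s\cap\mathcal A^\gamma$.

Call a cluster *small* if it has at most $h$ cells, all of level at most $j_0$. For $J\in S$ write $S_J:=\{I\in S:I\subseteq J\}$. A small cluster is *accepted* if

$$\hat\epsilon(S)\ge\tau\qquad\text{and}\qquad\hat\epsilon(S_J)^2\ge\lambda\#S_J\ \text{ for all }J\in S. \tag{11}$$

We mark an eligible cell if it belongs to an accepted cluster. The test needs only the coefficients within tree distance $h-1$ of the cell. There are at most $3\cdot2^{h-1}-2\le4^{h-1}$ of these, so the rule has width $L$.

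**The missed cells.** Let $T$ be any tree whose cells have level at most $j_0$. Repeatedly cut off a minimal branch with at least $h/2$ remaining cells. This partitions $T$ into at most $1+2\#T/h$ small clusters.

In each such cluster $S$, let $S'$ maximize $\hat\epsilon(S')^2-\lambda\#S'$ among the empty set and the subclusters with the same top. Comparison with $S$ gives $\hat\epsilon(S\setminus S')^2\le\lambda h=\tau^2$. Comparison with $S'\setminus S'_J$ gives the second condition of (11) for $S'$. So either $S'$ is accepted or $\hat\epsilon(S')<\tau$. Since ineligible cells have $\hat\epsilon_I=0$, summing over the clusters gives

$$\hat\epsilon(T\setminus\hat T)^2\le2\tau^2+4\lambda\#T. \tag{12}$$

**The size of $\hat T$.** Let $U$ be a deterministic tree with two properties:

- (P1) Every small cluster with $\epsilon(S)\ge\tau/2$ meets $U$.
- (P2) Every cluster with top in $\Lambda(U)$ has $\epsilon(S)^2\le\lambda\#S/16$.

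If $\kappa\ge4C_1$, then on $\Omega$ every accepted cluster meets $U$, and so has its top in $U$. By (11), $\hat T\setminus U$ is then covered by clusters $S$ with top in $\Lambda(U)$ and $\hat\epsilon(S)^2\ge\lambda\#S$.

For a fixed cluster with $u$ cells and top in $\Lambda(U)$, this last inequality forces $m\Delta(\Lambda(S))^2\ge\kappa u/16$, by (P2) and (5). By Lemma 1(a), it has probability at most $3^{u+1}e^{-\kappa u/192}\le16^{-u}$ for large $\kappa$. Therefore

$$E\#\hat T\le\#U+(\#U+1)\sum_{u\ge1}u4^u16^{-u}+1\le2\#U+2. \tag{13}$$

**Choice of $T$ and $U$.** For $\rho\in\mathcal B^s$, take $T=U=T(\sqrt\lambda/4)$. Property (P2) is immediate. Property (P1) holds because a small cluster with $\epsilon(S)\ge\tau/2$ contains a cell with $\epsilon_I^2\ge\lambda/4$. We have $\#T\le C\lambda^{-1/q}\le m$, so all levels in $T$ are at most $j_0$. By (3), $\|f-P_Tf\|^2\le C\lambda^\nu$.

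For $\rho\in\mathcal C^s\cap\mathcal A^\gamma$, obtain $T$ from a best tree with at most $\lceil\lambda^{-1/q}\rceil$ cells by deleting the levels above $j_0$. Then $\|f-P_Tf\|^2\le\lambda^\nu+1/m$. Starting from $U=T$, repeatedly add a cluster that violates (P1) or (P2), together with its ancestors.

A step for (P1) adds at most $h+j_0\le C\log m$ cells and lowers the squared approximation error by at least $\tau^2/4$. A step for (P2) adds $\#S$ cells and lowers it by at least $\lambda\#S/16$. Each step thus gains at least $c/m$ per added cell. The process stops with $\#U\le\#T+Cm\|f-P_Tf\|^2$.

In both cases $\lambda\#T\le C\lambda^\nu$ and $\#U/m\le C\lambda^\nu$. Also $\tau^2\le C\lambda^\nu$. Inserting (12) and (13) in (6) gives $E\|f-f_z\|^2\le C\lambda^\nu$, which completes the proof. ∎

## References

F. Autin. On the performances of a new thresholding procedure using tree structure. *Electronic Journal of Statistics*, 2:412–431, 2008.

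P. Binev. Tree approximation for hp-adaptivity. *SIAM Journal on Numerical Analysis*, 56, 2018.

P. Binev, A. Cohen, W. Dahmen, and R. DeVore. Universal algorithms for learning theory. Part II: piecewise polynomial functions. *Constructive Approximation*, 26, 2007.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov. Universal algorithms for learning theory. Part I: piecewise constant functions. *Journal of Machine Learning Research*, 6:1297–1321, 2005.

P. Binev and R. DeVore. Fast computation in adaptive tree approximation. *Numerische Mathematik*, 97, 2004.

L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics*, 27, 1999.

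T. Cai. On information pooling, adaptability and superefficiency in nonparametric function estimation. *Journal of Multivariate Analysis*, 99, 2008.

A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore. Tree approximation and optimal encoding. *Applied and Computational Harmonic Analysis*, 11, 2001.

D. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 25, 1997.

D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

S. Gey and E. Nédélec. Model selection for CART regression trees. *IEEE Transactions on Information Theory*, 51, 2005.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

W. Liao, M. Maggioni, and S. Vigogna. Multiscale regression on unknown manifolds. *Mathematics in Engineering*, 4, 2022. arXiv:2101.05119.

R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie. Fast local computation algorithms. In *Innovations in Computer Science*, 2011.

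A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
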